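# Federated Q-Learning: Tight Round Complexity of Linear Regret Speedup with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated Q-learning algorithms of Zheng, Gao, Xue and Yang, agents summarize each step of a tabular Markov decision process (MDP) separately, using a few numbers per state. Linear regret speedup then takes logarithmically many rounds, while model-based methods need only $O(H+\log\log N)$ rounds for horizon $H$ and $N$ episodes. We show that this message format has an inherent cost. Suppose the server receives $b$ bits per state and step in each round, where $b$ is below the number of states $S$ by a polylogarithmic factor. Then regret $C\sqrt{SN}$, for $C\le N^{1/64}$, requires
$$\Omega\left(H\log\left(1+\frac{\log N}{H\log b+\log C}\right)\right)$$
rounds, for every update rule and every event trigger. For polylogarithmic $b$ and $C$, this is $H\log\log N$ for short horizons and $\log N/\log\log N$ for long ones. The bound holds on uniformly mixing MDPs, where $O(\log\log N)$ rounds suffice if the model can be uploaded. On this class we also give an algorithm that matches the bound up to a constant factor, once $b$ exceeds a polynomial in $\log N$ and the number of actions.

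## 1 Introduction

Federated reinforcement learning (RL) lets many agents learn one control task through a central server while keeping their trajectories local. Each synchronization interrupts every agent, so the number of communication rounds is a basic measure of cost.

Zheng et al. (2024a) showed that model-free algorithms achieve linear regret speedup with $O(MH^3SA\log T)$ rounds, for $M$ agents, $A$ actions and $T$ steps per agent. Their server broadcasts a policy and a value estimate, and an event trigger ends the round. For each visited state and step, an agent returns a count and an equally weighted average of next-state values. Later work improved the polynomial factors and kept this format (Zheng et al., 2024b; H. Zhang et al., 2025a,b). All of these round bounds grow like $\log T$.

In contrast, a learner that sees the full transition counts needs only $O(H+\log\log N)$ rounds (Z. Zhang et al., 2022). The lower bound in that work is also additive, and it does not depend on message size. Appendix A discusses the literature further. This leads to the question we study:

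> *How many rounds does linear regret speedup need when each step of the MDP is summarized separately by a short message?*

Our contributions are as follows.

- **Lower Bound.** With short messages, the horizon and the iterated logarithm multiply. For polylogarithmic bandwidth, $\Omega(H\log\log N)$ rounds are needed when $H\le(\log N)^{0.99}$, and $\Omega(\log N/\log\log N)$ when $H\ge\log N$. This holds even when every policy visits every state.

- **Algorithmic Design.** FedQ-Sketch adds a few sampled next states to each average. On mixing MDPs it matches the lower bound up to a constant factor, jointly in the horizon, the bandwidth and the target regret.

- **Technical Novelty.** We embed pointer chasing in the Bellman optimality equation and hide the first pointer in statistical noise, at every accuracy scale within one MDP. The server's success probability is exponentially small. A union bound over all schedules therefore handles arbitrary event triggers.

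**Table 1: Rounds for linear regret speedup.**

| Messages | Result | MDPs | Rounds |
|---|---|---|---|
| Full counts | Z. Zhang et al. (2022) | all | $O(H+\log\log N)$ |
| Any | Z. Zhang et al. (2022) | all | $\Omega(H/\log_A N+\log\log N)$ |
| Full counts | Theorem 4.2(c) | mixing | $O(\log\log N)$ |
| Short | Zheng et al. (2024a) | all | $O(MH^3SA\log T)$ |
| Short | Zheng et al. (2024b) | all | $O(H^2SA\log H\log T)$ |
| Short | **This work** | mixing | $\Theta\big(H\log\big(1+\frac{\log N}{H\log b}\big)\big)$ |

The conditions for the last row are in Theorem 5.1. Its lower bound also applies to the class of all MDPs.

## 2 Background and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\mathrm{sp}(V)=\max V-\min V$. The symbol $\log$ has base 2. Throughout, $c$ is a sufficiently large absolute constant.

### 2.1 Preliminaries

An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H\ge3$, unknown kernels $\mathbb P_h$ and known deterministic rewards $r_h\in[0,1]$. Let $V_h^\pi$ be the value of a policy $\pi$. The optimal values satisfy
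$$Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0 .$$
We call the MDP **mixing** if $\mathbb P_h(x'\mid x,a)\ge 1/(2S)$ for all $h,x,a,x'$. Initial states are independent and uniform. Our lower bounds therefore also hold for the adversarial initial states of Zheng et al. (2024a).

### 2.2 The Federated RL Framework

Each of $M$ agents plays $J$ episodes. Put
$$T=HJ,\qquad N=MJ,\qquad \lambda=\lceil\log(N+1)\rceil ,$$
and assume $N\ge HS^3A$. The quantity $\mathrm{Regret}(T)$ is the sum over all $N$ episodes of $V_1^\star(x_1)-V_1^\pi(x_1)$, where $\pi$ is the policy used in the episode.

A **stepwise algorithm** with $K$ rounds and integer **bandwidth** $b\ge\lambda$ splits the agents in advance into at most $b/\lambda$ groups. The *step-$h$ counts* of a group in a round record how often each triple $(x_h,a_h,x_{h+1})$ occurred. Round $k$ has three parts.

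1. The server chooses a Markov policy $\pi^k$, which may be randomized.
2. Every agent runs $\pi^k$ for $J_k\ge0$ episodes, where $J_1+\dots+J_K=J$. The round ends by an arbitrary stopping rule, which may inspect all trajectories collected so far.
3. For $h=1,\dots,H$ in turn, the server receives a *report* of $bS$ bits. It is an arbitrary function of what the server knows and of the step-$h$ counts of all groups in all rounds so far.

The server knows the rewards, a random seed, the round lengths so far and the reports it has received. Its memory, computation and broadcasts are unrestricted.

We give each scalar $O(\lambda)$ bits, since one exact real number could encode all the counts. FedQ-Hoeffding and FedQ-Bernstein of Zheng et al. (2024a) are then stepwise, with one agent per group and $b=O(M\lambda)$. If only sums over agents are revealed, a single group and $b=O(\lambda)$ suffice for every $M$. Uploading the pooled counts in full takes $b=SA\lambda$.

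## 3 Algorithm Design

### 3.1 The FedQ-Sketch Algorithm

The algorithm uses one group and a parameter $\Gamma\ge2$ that trades regret for rounds. It has three variants, each with a contraction parameter $\kappa$.

| Variant | Requirement | Report for each $(x,a,h)$ | $\kappa$ |
|---|---|---|---|
| (a) | $b\ge A\lambda$ | one average | $7/8$ |
| (b) | $cA^2\lambda^4\le b\le SA\lambda$ | one average and $D=\lceil\sqrt b\rceil$ next states | $D^{-1/4}$ |
| (c) | $b\ge SA\lambda$ | all counts | $1/N$ |

**Round Lengths.** Let $\iota=4\ln N$, $\theta=\log(1/\kappa)$ and $\gamma=2\log\Gamma$. Define
$$s_0=\gamma,\qquad s_{i+1}=\min\Big\{2s_i,\ \Big(1+\frac1{4H}\Big)s_i+\frac\theta2\Big\}. \tag{1}$$
Let $K$ be the first index with $s_K\ge\gamma+\log N$. For $0\le k\le K$, put
$$m_k=N2^{\gamma-s_{K-k}},\qquad \epsilon_k=\sqrt{8SA\iota/m_k},\qquad E_k=64\max_{0\le j\le\min\{k,H-1\}}\kappa^j\epsilon_{k-j}.$$
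Round $k$ has length $J_k=\lceil\max\{m_k,64S^2A\iota\}/M\rceil$. The run stops as soon as each agent has played $J$ episodes. This happens by round $K$, because $m_K=N$.

**Coordinated Exploration.** Initially $V^0=0$ and all actions are active. In round $k$, the server broadcasts $V^{k-1}$ and the active sets. The agents choose uniformly among the active actions.

**Reports.** Let $\widehat{\mathbb P}_h$ be the pooled empirical kernel of the round. For each active $(x,a,h)$, the average $v_h(x,a)$ is $\widehat{\mathbb P}_hV^{k-1}_{h+1}(x,a)$, rounded to one of $2^\lambda$ equally spaced points spanning the range of $V^{k-1}_{h+1}$. Variant (b) adds $D$ independent draws from $\widehat{\mathbb P}_h(\cdot\mid x,a)$, whose empirical distribution we call $\widetilde{\mathbb P}_h(\cdot\mid x,a)$. This uses at most $A(D+1)\lambda\le b$ bits per state. Reports for unvisited triples are arbitrary.

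**Server-side Update.** Starting from $V^k_{H+1}=0$, the server computes for $h=H,\dots,1$
$$Q_h^k=r_h+v_h+\widetilde{\mathbb P}_h\big(V_{h+1}^k-V_{h+1}^{k-1}\big),\qquad V_h^k(x)=\max_{a\text{ active}}Q_h^k(x,a). \tag{2}$$
Variant (a) omits the last term of $Q_h^k$. Variant (c) uses $Q_h^k=r_h+\widehat{\mathbb P}_hV^k_{h+1}$. The server then deactivates every action with $Q_h^k(x,a)<V_h^k(x)-E_k$.

### 3.2 Intuition behind the Algorithm Design

An average of the broadcast value function is one round out of date when it arrives. The error in round $k$ thus inherits the statistical errors of up to $H-1$ earlier rounds. The sampled next states let the server correct most of this staleness, so an error that is $j$ rounds old is damped by $\kappa^j$. Recursion (1) lengthens the rounds as quickly as these inherited errors allow.

## 4 Performance Guarantees

Our main result applies to every stepwise algorithm.

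**Theorem 4.1 (Regret Lower Bound).** *Let $K,L\in[\lambda]$ with $2L+1\le H$, and let $S\ge cb\lambda^9$. Put $q=\lceil K/L\rceil$. There is a distribution over mixing MDPs, all with the same rewards, under which every stepwise algorithm with $K$ rounds and bandwidth $b$ satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ b^{-cL}\,S\,(N/S)^{1/(2-2^{1-q})}.$$

The exponent is that of a bandit problem with $q$ batches (Perchet et al., 2016; Gao et al., 2019). Up to the factor $b^{-cL}$, therefore, $L$ rounds are worth only one batch. When $H\ge2K+1$, the choice $L=K$ gives regret at least $Nb^{-cK}$. This is $N^{1-o(1)}$ whenever $K=o(\log N/\log b)$.

*Proof Sketch of Theorem 4.1.* Two steps with $O(n\log n)$ states can store a random function on $n^2$ pointers, in such a way that the Bellman equation evaluates it. We chain $L-1$ of these functions and let the last pointer determine the optimal first action. The first pointer is encoded in a transition bias $\Delta$.

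The server must first collect enough data to detect the bias. It then needs one round per function, because a report written before the pointer is known is unlikely to describe the relevant entry. The MDP contains many independent chains for each dyadic $\Delta$, so it defeats all schedules simultaneously. Appendix C gives the proof. ∎

**Theorem 4.2 (Guarantees for FedQ-Sketch).** *On every mixing MDP, each variant has*
$$\mathbb E\,\mathrm{Regret}(T)=O\big(\Gamma\lambda^2\sqrt{HSAMT}+\lambda HM\big).$$
*The number of rounds satisfies:*

*(a) $K=O\big(H\log(1+\lambda/H)\big)$ for variant (a).*

*(b) $K=O\big(1+H\log\big(1+\frac{\log N}{H\log b+\log\Gamma}\big)\big)$ for variant (b), when $\Gamma\ge b$.*

*(c) $K=O(\log\lambda)$ for variant (c).*

*Proof Sketch of Theorem 4.2.* Mixing contracts the span of a value function. Combined with (2), this bounds the span of $Q_h^k-Q_h^\star$ by $E_k$. Every surviving action is then $2E_k$-optimal, and (1) ensures $m_{k+1}E_k=O(\Gamma\sqrt{SAN\iota})$. Appendix D gives the proof. ∎

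## 5 Extension to the Regret–Round Trade-off

Let $K^\star(b,C)$ be the least number of rounds with which a stepwise algorithm of bandwidth $b$ has expected regret at most $C\sqrt{SN}$ on every mixing MDP. Define
$$\Phi=H\log\left(1+\frac{\log N}{H\log b+\log C}\right).$$

**Theorem 5.1 (Round Complexity).** *If $S\ge cb\lambda^9$ and $1\le C\le N^{1/64}$, then $K^\star(b,C)=\Omega(\Phi)$. If also $b\ge cA^2\lambda^4$, $C\ge(Hb)^2$ and $J\ge M$, then $K^\star(b,C)=\Theta(\Phi)$. The implied constants are absolute.*

The proof is in Appendix E. Linear regret speedup corresponds to $C=\mathrm{poly}(H,\lambda)\sqrt A$. When $A$ and $b$ are polylogarithmic in $N$, there are two main regimes.

- **Short horizons.** If $H\le(\log N)^{0.99}$, then $\Phi=\Theta(H\log\log N)$. For growing $H$, this exceeds the $O(H+\log\log N)$ rounds that a model-based learner needs on arbitrary MDPs. By Theorem 4.2(a), plain averages already attain this order.
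- **Long horizons.** If $H\ge\log N$, then $\Phi=\Theta(\log N/\log\log N)$. Full counts need only $O(\log\log N)$ rounds on the same MDPs.

Both hypotheses on the reports matter. For constant $A$, the lower bound tolerates $S^2/\mathrm{polylog}(N)$ bits per step, while $O(S^2\log N)$ bits permit variant (c). If reports could be computed from all steps jointly, the holder of the pooled counts could run variant (c) and send only the active sets.

## 6 Conclusion

We determined, up to constants, how many rounds short stepwise messages require on mixing MDPs. No choice of step size, bonus, variance reduction or event trigger avoids this cost.

The lower bound does not cover agents that run their own dynamic programming or report statistics of whole trajectories. The upper bound uses mixing, uniform initial states and randomized policies. It does not settle the factors $M$, $S$ and $A$ in the round bound of Zheng et al. (2024a). We have not optimized the powers of $\lambda$ in the hypotheses.

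## Appendix A: Related Works

**Federated Q-learning.** Zheng et al. (2024b) and H. Zhang et al. (2025b) obtain near-optimal regret with logarithmically many rounds. H. Zhang et al. (2025a) reduce the leading term of the round count to $H^2\log T$ under gap and uniqueness assumptions. Salgia and Chi (2024) prove a round lower bound that is nearly linear in the effective horizon. It concerns local Q-learning updates with prescribed step sizes and a generative model. Theorem 4.1 concerns regret and allows arbitrary server updates. Neither class of algorithms contains the other.

**Batched bandits and RL.** The $\log\log N$ batch complexity and the comparison of consecutive batch lengths come from the bandit literature (Perchet et al., 2016; Gao et al., 2019). Qiao et al. (2022) obtain $O(HSA\log\log N)$ switches of deterministic policies with a model-based method. The closest earlier lower bound is $\Omega(H/\log_AN+\log\log N)$, by Z. Zhang et al. (2022). Its horizon term comes from exploration, whereas ours persists when all states are always reached. Huang et al. (2026) prove a trade-off between batches and memory for bandits, governed by the number of arms.

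**Techniques.** Round lower bounds for pointer chasing are classical (Nisan and Wigderson, 1993), and Jain et al. (2012) prove a direct product theorem for bounded rounds. Lemma B.2 is the density-restoring partition of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing. Our lookup layers are in the spirit of the memorizing ReLU networks of Yun et al. (2019). Update (2) is a form of variance-reduced value iteration (Sidford et al., 2018). Jin et al. (2025) study its trade-off between full backups and samples.

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *If distributions $P,P'$ give every state mass at least $\mu/S$, then $|PV-P'V|\le(1-\mu)\,\mathrm{sp}(V)$. In a mixing MDP, $\mathrm{sp}(V_h^\star)\le\mathrm{sp}(Q_h^\star)\le2$.*

*Proof.* Subtract the common uniform component, which has mass $\mu$. The second claim follows by induction from $\mathrm{sp}(Q_h^\star)\le1+\frac12\mathrm{sp}(V^\star_{h+1})$. ∎

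Let $\Sigma$ and $\Omega$ be finite sets. Let $X\subseteq\Sigma^\Omega$ be a nonempty set whose members all agree on $F\subseteq\Omega$. Call $(X,F)$ **dense** if a uniform $f\in X$ satisfies
$$\Pr[f_I=\alpha]\le\big(\sqrt2/|\Sigma|\big)^{|I|}\qquad\text{for all } I\subseteq\Omega\setminus F,\ \alpha\in\Sigma^I .$$
Define the potential
$$\Psi(X,F)=(|\Omega|-|F|)\log|\Sigma|-\log|X|+|F|/2 .$$
Since $|X|\le|\Sigma|^{|\Omega|-|F|}$, we have $\Psi(X,F)\ge|F|/2$.

**Lemma B.2.** *Any such $X$ has a partition into parts $X'$, with sets $F'\supseteq F$, such that every $(X',F')$ is dense. For any $B>0$, the part containing a uniform $f\in X$ satisfies $\Psi(X',F')\le\Psi(X,F)+B$ except with probability at most $2^{-B}$.*

*Proof.* Let $Y$ be the set of members not yet assigned to a part. Choose an inclusion-maximal $I\subseteq\Omega\setminus F$ for which some $\alpha$ satisfies $\Pr_{f\in Y}[f_I=\alpha]\ge(\sqrt2/|\Sigma|)^{|I|}$. The empty set has this property, so $I$ exists. Remove the part $X'=\{f\in Y:f_I=\alpha\}$, set $F'=F\cup I$, and repeat.

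A violation of density in $X'$ would extend $I$, so $(X',F')$ is dense. The lower bound on $|X'|/|Y|$ gives
$$\Psi(X',F')\le\Psi(X,F)+\log(|X|/|Y|).$$
The parts formed after $|Y|$ drops below $2^{-B}|X|$ have total probability less than $2^{-B}$. ∎

## Appendix C: Proof of Theorem 4.1

### C.1 The Hard MDPs

Let $B=bS$. Let $n=2^d$ be the power of two in $[2^{12}b\lambda^4,\,2^{13}b\lambda^4)$. Since $n\le S\le N$, we have $d\le\lambda$. Put $G=\lfloor(S-1)/(4nd\lambda)\rfloor$. For $c\ge2^{26}$,
$$G\ge\frac{S}{8n\lambda^2}\ge2^{10}\lambda^3,\qquad Gn^2\ge2^9\lambda^2B\ge2^9KLB. \tag{3}$$
Reserve a state $\bot$ and $\lambda G$ disjoint *blocks* of $4nd$ states. There are $G$ blocks of each *type* $j\in[\lambda]$. Type $j$ has bias $\Delta_j=2^{-j}$.

A *pointer* is a pair $(u,v)\in\Sigma:=\{0,1\}^d\times\{0,1\}^d$, also viewed as a string of $2d$ bits. Each block independently receives a uniform pointer $p_0$ and independent uniform functions $f_1,\dots,f_{L-1}:\Sigma\to\Sigma$. Put $p_i=f_i(p_{i-1})$, and write $p_i=(u_i,v_i)$. The *answer* of the block is the first bit of $p_{L-1}$.

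We set $\mathbb P_h=\frac12\mathrm{Unif}+\frac12\mathbb P'_h$ and $r_h=\frac12+r'_h$, so the MDP is mixing. Define $w_{H+1}=0$ and
$$w_h(x)=\max_a\big\{r'_h(x,a)+\tfrac12\mathbb P'_hw_{h+1}(x,a)\big\}.$$
By backward induction, $Q_h^\star(x,a)$ equals the expression in braces plus a constant that depends only on $h$.

By default, $r'=0$ and $\mathbb P'$ moves to $\bot$. We now list the exceptions. The states of a block take different roles at different steps.

**The source.** At step $2L+1$, one fixed *prize* state other than $\bot$ has $r'=\frac12$ for all actions. At step $2L$, each block has states $\mathrm{row}(u)$ and $\mathrm{col}(v)$ for $u,v\in\{0,1\}^d$. At these states, action 1 has $r'=-\frac18$, and $\mathbb P'$ moves either to the prize or to $\bot$. The prize has probability $\frac12+\Delta_j$ at $\mathrm{row}(u_0)$ and $\mathrm{col}(v_0)$, and probability $\frac12$ at the others.

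**Gates.** In a block of type $j$, put $\sigma_h=\frac14\Delta_j(4nd)^{h-2L}$. A *gate* at step $h<2L$ is a state $x$ with a threshold $\tau\in[0,d]$ and a set $I$ of at most $2nd$ inputs in its block. Under action 1, $r'=-\tau\sigma_h$, and $\mathbb P'$ moves to each input with probability $1/(2nd)$ and otherwise to $\bot$. The other actions follow the default. Hence
$$\frac{w_h(x)}{\sigma_h}=\Big(\sum_{x'\in I}\frac{w_{h+1}(x')}{\sigma_{h+1}}-\tau\Big)_+ . \tag{4}$$
For $i=1,\dots,L-1$, each block has the following gates.

- At step $2(L-i)+1$, there is a gate $\mathrm{cell}(u,\beta,e)$ for each $u\in\{0,1\}^d$, $\beta\in[2d]$ and $e\in\{0,1\}$. Its threshold is 1. Its inputs are $\mathrm{row}(u)$ and all $\mathrm{col}(v)$ with $f_i(u,v)_\beta=e$.
- At step $2(L-i)$, the gate $\mathrm{row}(u)$ has inputs $\mathrm{cell}(u',\beta,u_\beta)$, and the gate $\mathrm{col}(v)$ has inputs $\mathrm{cell}(u',d+\beta,v_\beta)$. Here $u'$ ranges over $\{0,1\}^d$ and $\beta$ over $[d]$. Both thresholds are $d-1$.

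At step 1, each block has a *decision gate* with threshold $\frac12$. Its inputs are the states $\mathrm{row}(u)$ for which the first bit of $u$ is 1.

All rewards lie in $[0,1]$ and do not depend on the random choices. The pointer $p_0$ enters only the kernel at step $2L$. The function $f_i$ enters only the kernel at step $2(L-i)+1$.

**Lemma C.1.** *At a decision gate, the $Q_1^\star$-value of action 1 minus that of any other action is $\sigma_1/2$ if the answer is 1, and $-\sigma_1/2$ otherwise.*

*Proof.* We claim that at step $h=2(L-i)$, the ratio $w_h/\sigma_h$ is 1 at $\mathrm{row}(u_i)$ and $\mathrm{col}(v_i)$, and 0 at the other row and column states. For $i=0$, this follows from $\frac14(\frac12+\Delta_j)-\frac18=\sigma_{2L}$.

Assume the claim for $i-1$. By (4), $\mathrm{cell}(u,\beta,e)$ has ratio 1 if $u=u_{i-1}$ and $(p_i)_\beta=e$, and ratio 0 otherwise. The input sum of $\mathrm{row}(u)$ is therefore the number of bits on which $u$ agrees with $u_i$. The threshold $d-1$ leaves ratio 1 at $u=u_i$ and 0 elsewhere. Columns behave in the same way, which proves the claim.

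For $i=L-1$, the claim shows that the input sum of the decision gate equals the answer. ∎

### C.2 Bounds for a Fixed Schedule

Fix round lengths $(J_1,\dots,J_K)$, and run the algorithm with these lengths in place of its stopping rule. Where its policies or reports are undefined, extend them arbitrarily. Append empty rounds, without reports, after round $K$. Let $N_k$ be the total number of episodes in the first $k$ rounds.

Fix $k_0\ge0$. The *guess* for a block is 1 if the probability of action 1 at its decision gate, averaged over the episodes of the first $k_0+L$ rounds, is at least $\frac12$. Otherwise the guess is 0. Put $\eta=G/(360L)$.

**Lemma C.2.** *If $\Delta_j^2N_{k_0}\le\eta$, then the probability that at least $0.9G$ blocks of type $j$ are guessed correctly is at most $2^{-G/(240L)}$.*

*Proof.* Call this event $\mathcal E$. Steps 1–4 concern a *modified process*, in which the biases of the type-$j$ blocks are zero during rounds $1,\dots,k_0$. Step 5 returns to the true process.

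**Step 1: A communication protocol.** For each group, round, step and state, draw an independent sequence of uniform seeds. The $t$-th visit uses the $t$-th seed to select its action and successor. This generates the correct law of the process. A group's step-$h$ counts are then determined by the seeds, the policy, the step-$h$ kernel and its numbers of visits to the states at step $h$. These counts in turn determine its numbers of visits at step $h+1$.

Condition on all seeds, the algorithm's randomness, the initial states and the blocks of other types. Index the type-$j$ blocks by $g\in[G]$. Player 0 holds their pointers $p_0^g$. For $1\le i<L$, player $i$ holds their functions $f_i^g$, viewed as one element of $\Sigma^\Omega$ with $\Omega=[G]\times\Sigma$. These inputs are independent and uniform.

The players simulate each round on a public blackboard, in the order $h=1,\dots,H$. Everyone can simulate a step whose kernel is public. At any other step, the player who knows the kernel writes the report and each group's numbers of visits at the next step. This takes at most $B+(b/\lambda)S\lambda=2B$ bits.

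The protocol is deterministic, and in each round the players speak in the order $L-1,\dots,1,0$. During rounds $1,\dots,k_0$, the messages of player 0 do not depend on its input.

**Step 2: Keeping the inputs dense.** Each player $i\ge1$ maintains a pair $(X_i,F_i)$, initially $(\Sigma^\Omega,\emptyset)$. After each of its messages, it restricts $X_i$ to the inputs consistent with that message. It then applies Lemma B.2, announces the part containing its input, and takes that part as its new pair.

Every announcement depends only on the speaker's input and the blackboard. Given the blackboard, the inputs are therefore independent, and the input of player $i$ is uniform on $X_i$.

A message has at most $2^{2B}$ values. It thus shrinks $X_i$ by a factor greater than $2^{3B}$ with probability at most $2^{-B}$. By Lemma B.2, a turn raises $\Psi(X_i,F_i)$ by at most $4B$, except with probability $2\cdot2^{-B}$. The potential starts at 0. Hence, except with probability $2KL\,2^{-B}$,
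$$|F_i|\le8KB\qquad\text{for all } i\text{ and at all times}. \tag{5}$$

**Step 3: Few pointers are found early.** For $1\le i<L$, let $t_i$ be the moment just after the turn of player $i$ in round $k_0+i$. Let $t_L$ be the end of round $k_0+L-1$. Define sets $Y_i^g\subseteq\Sigma$ as follows.

- For $i<L$, $Y_i^g$ consists of the pointers $p$ with $(g,p)\in F_i$ at time $t_i$.
- $Y_L^g$ consists of the $n^2/2$ pointers whose first bit equals the guess for block $g$.

The blackboard at time $t_i$ determines $Y_i^g$. For $i=L$, this is because it determines the policies of the first $k_0+L$ rounds.

Call block $g$ *$i$-early* if $p_{i-1}^g\in Y_i^g$. No block is 0-early. Let $Z_i$ count the blocks that are $i$-early but not $(i-1)$-early. A block is guessed correctly exactly when it is $L$-early. The number of correct guesses is therefore at most $Z_1+\dots+Z_L$.

Condition on the blackboard at time $t_i$ and on the inputs of players $0,\dots,i-2$. This determines which blocks are $(i-1)$-early. We claim that every set $I$ of other blocks satisfies
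$$\Pr\big[p_{i-1}^g\in Y_i^g\text{ for all } g\in I\big]\le\prod_{g\in I}\frac{\sqrt2\,|Y_i^g|}{n^2}. \tag{6}$$

For $i=1$, player 0 has spoken only in rounds up to $k_0$. Its pointers are still independent and uniform, so (6) holds.

For $i\ge2$, player $i-1$ has not spoken since time $t_{i-1}$. The pointer $p_{i-1}^g$ is the coordinate $(g,p_{i-2}^g)$ of that player's input. The conditioning fixes the locations of these coordinates, and for $g\in I$ they lie outside $F_{i-1}$. Thus (6) follows from the density of $(X_{i-1},F_{i-1})$.

Summing (6) over all $I$ gives
$$\mathbb E\big[2^{Z_i}\mid\text{blackboard at } t_i\big]\le\prod_{g=1}^G\Big(1+\frac{\sqrt2\,|Y_i^g|}{n^2}\Big). \tag{7}$$

**Step 4: Tail bounds.** Let $i<L$, and suppose that $|F_i|\le8KB$ at time $t_i$. By (3), the right side of (7) is at most
$$\exp(12KB/n^2)\le2^{G/(20L)} .$$
By Markov's inequality, $Z_i\ge G/(10L)$ then has conditional probability at most $2^{-G/(20L)}$.

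For $i=L$, the right side of (7) is $(1+2^{-1/2})^G\le2^{0.78G}$. Hence $\Pr[Z_L\ge0.8G]\le2^{-G/50}$.

If none of these events occurs, fewer than $0.9G$ guesses are correct. Add the failure probability of (5), and use $B\ge G$ and (3). In the modified process,
$$\Pr\nolimits_{\rm mod}(\mathcal E)\le(L+2KL)\,2^{-G/(50L)}\le2^{-G/(60L)} .$$

**Step 5: Restoring the biases.** Let $\Lambda$ be the likelihood ratio of the true process to the modified one. We take it on the joint outcome of the MDP, the algorithm's randomness and the trajectories. It has one factor for the step-$2L$ transition of each of the first $N_{k_0}$ episodes.

A nontrivial factor shifts mass $\Delta_j/2$ between two outcomes, each of modified probability at least $\frac14$. Its conditional second moment is thus at most $1+2\Delta_j^2$. It follows that
$$\mathbb E_{\rm mod}\Lambda^2\le e^{2\eta}\le2^{G/(120L)} .$$
By Cauchy–Schwarz,
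$$\Pr(\mathcal E)\le\big(\mathbb E_{\rm mod}\Lambda^2\cdot\Pr\nolimits_{\rm mod}(\mathcal E)\big)^{1/2}\le2^{-G/(240L)}. \qquad ∎$$

### C.3 Proof of Theorem 4.1

The policy of an episode is fixed before its initial state is drawn. The expected regret therefore equals the expectation of
$$\overline{\mathrm{Reg}}=\sum_{k}\frac{MJ_k}{S}\sum_x\big(V_1^\star-V_1^{\pi^k}\big)(x).$$

**Choosing a scale for each schedule.** Fix a schedule. Put $z_i=\max\{1,N_{iL}/S\}$ for $0\le i\le q$, and let $R=\max_{i<q}z_{i+1}/\sqrt{z_i}$. We have $z_0=1$ and $z_q=N/S$. Iterating $z_{i+1}\le R\sqrt{z_i}$ gives
$$R\ge R_0:=(N/S)^{1/(2-2^{1-q})}>1 .$$
Take a maximizing $i$ and set $k_0=iL$. Then $z_{i+1}>1$, so $N_{k_0+L}=SR\sqrt{z_i}$.

Since $1\le\eta\le S$, the number $\delta=\sqrt{\eta/(Sz_i)}$ lies in $[N^{-1/2},1]$. Choose $j\in[\lambda]$ with $\delta/2\le\Delta_j\le\delta$. Then $\Delta_j^2N_{k_0}\le\eta$, so Lemma C.2 applies.

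Except with probability $2^{-G/(240L)}$, at least $G/10$ blocks of type $j$ are guessed wrongly. At each of their decision gates, suboptimal actions have average probability at least $\frac12$. By Lemma C.1,
$$\overline{\mathrm{Reg}}\ \ge\ \frac G{10}\cdot\frac{N_{k_0+L}}{S}\cdot\frac{\sigma_1}4\ \ge\ \frac{G}{320S}\sqrt{\frac\eta S}\,(4nd)^{1-2L}\,SR_0\ \ge\ 2b^{-cL}SR_0. \tag{8}$$
The last step holds for large $c$, because $\lambda\le b$ makes each of $S/G$, $S/\eta$ and $4nd$ at most an absolute power of $b$.

**Arbitrary triggers.** Drive the actual run and all fixed-schedule runs by the same randomness. If the actual run produces a given schedule, it coincides with the run for that schedule. There are at most $(J+1)^K\le2^{\lambda^2}$ schedules. By (3), the actual run violates (8) with probability at most
$$2^{\lambda^2-G/(240L)}\le\tfrac12 .$$
Since $\overline{\mathrm{Reg}}\ge0$, taking expectations proves the theorem. ∎

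## Appendix D: Proof of Theorem 4.2

### D.1 Bounds on $Q_h^k-Q_h^\star$

Consider a completed round $k$ and an active triple $(x,a,h)$. We use four events.

1. The triple is visited at least $MJ_k/(4SA)\ge16S\iota$ times.
2. $\widehat{\mathbb P}_h(x'\mid x,a)\ge1/(4S)$ for all $x'$.
3. $|(\widehat{\mathbb P}_h-\mathbb P_h)V^\star_{h+1}(x,a)|\le\epsilon_k$.
4. In variant (b), $|(\widetilde{\mathbb P}_h-\widehat{\mathbb P}_h)W(x,a)|\le\kappa_0\,\mathrm{sp}(W)$, where $W=V^k_{h+1}-V^{k-1}_{h+1}$ and $\kappa_0=\sqrt{\iota/(2D)}$.

Given the earlier rounds, the episodes are independent, and each visits the triple with probability at least $1/(2SA)$. By the Chernoff bound, event 1 fails with probability at most $e^{-\iota}$.

Given the visits, the successors are independent. On event 1, the Chernoff bound shows that event 2 fails with probability at most $Se^{-\iota}$. Likewise, Hoeffding's inequality and Lemma B.1 show that event 3 fails with probability at most $2e^{-\iota}$.

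For event 4, condition on the earlier rounds, all counts of this round and the draws at later steps. This fixes $W$, while the draws at step $h$ remain independent. Hoeffding's inequality gives failure probability at most $2e^{-\iota}$.

There are at most $N$ completed rounds. All these events therefore hold except with probability $6NHS^2Ae^{-\iota}\le1/N$. Their failure adds at most $H$ to the expected regret, so we assume them from now on.

**Lemma D.1.** *Optimal actions are never deactivated. Every action that is active after round $k$ satisfies $V_h^\star(x)-Q_h^\star(x,a)\le2E_k$.*

*Proof.* We use induction on $k$. Let $e_h^k$ be the span of $Q_h^k-Q_h^\star$ over the pairs active during round $k$. Put $e_h^0=2$ for $h\le H$, and $e_{H+1}^k=0$. While the optimal actions are active, $\mathrm{sp}(V_h^k-V_h^\star)\le e_h^k$. We first show that
$$e_h^k\le\tfrac{15}{16}\max\{e_{h+1}^k,\ \kappa e_{h+1}^{k-1}\}+4\epsilon_k. \tag{9}$$
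The rounding error in $v_h$ is at most $(2+e_{h+1}^{k-1})/N\le\epsilon_k+e_{h+1}^{k-1}/N$.

*Variant (b).* Update (2) gives
$$Q_h^k-Q_h^\star=(v_h-\widehat{\mathbb P}_hV_{h+1}^{k-1})+(\widetilde{\mathbb P}_h-\widehat{\mathbb P}_h)W+\widehat{\mathbb P}_h(V_{h+1}^k-V_{h+1}^\star)+(\widehat{\mathbb P}_h-\mathbb P_h)V^\star_{h+1}.$$
We have $\mathrm{sp}(W)\le e_{h+1}^k+e_{h+1}^{k-1}$. By event 2 and Lemma B.1, the third term has span at most $\frac34e_{h+1}^k$. The range of $b$ ensures $(2048\iota)^2\le D\le N$, and hence $1/N\le\kappa_0\le\kappa/64$. Therefore
$$e_h^k\le(\tfrac34+2\kappa_0)e_{h+1}^k+4\kappa_0e_{h+1}^{k-1}+4\epsilon_k\le\tfrac78e_{h+1}^k+\tfrac1{16}\kappa e_{h+1}^{k-1}+4\epsilon_k .$$

*Variant (a).* The second term of the decomposition is absent, and the third has $V_{h+1}^{k-1}$ in place of $V_{h+1}^k$. Hence $e_h^k\le(\frac34+\frac2N)e_{h+1}^{k-1}+4\epsilon_k$. A completed round forces $N\ge64$, so $\frac34+\frac2N\le\frac{15}{16}\kappa$.

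*Variant (c).* Only the last two terms remain, so $e_h^k\le\frac34e_{h+1}^k+2\epsilon_k$.

This proves (9). Next define
$$E_{k,h}=64\max_{0\le j\le\min\{k,H-h\}}\kappa^j\epsilon_{k-j}.$$
Since $m_0\le1$, we have $e_h^0\le E_{0,h}$. For $k\ge1$, (9) gives $e_H^k\le E_{k,H}$. For $h<H$, each of $E_{k,h+1}$, $\kappa E_{k-1,h+1}$ and $64\epsilon_k$ is at most $E_{k,h}$. Backward induction with (9) therefore gives $e_h^k\le E_{k,h}\le E_k$.

At any state, the difference between two active actions is thus estimated within $E_k$. An optimal action passes the elimination test, and any action that passes has gap at most $2E_k$. ∎

### D.2 Regret and Number of Rounds

We claim that
$$s_{i+j+1}\le2s_i+2j\theta\qquad\text{for }0\le j<H. \tag{10}$$
For $j=0$, this is immediate from (1). In general, (1) gives $s_{i+1}+2H\theta\le(1+\frac1{4H})(s_i+2H\theta)$. Also $(1+\frac1{4H})^{j+1}\le1+\frac{j+1}{2H}$. Together these give $s_{i+j+1}\le\frac32s_i+(j+1)\theta$, which implies (10) for $j\ge1$.

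With $i=K-k-1$, inequality (10) yields
$$m_{k+1}\kappa^j\epsilon_{k-j}=\Gamma\sqrt{8SAN\iota}\;2^{-s_i-j\theta+s_{i+j+1}/2}\le\Gamma\sqrt{8SAN\iota}.$$

The suboptimality of a policy is the expected sum of its action gaps. By Lemmas B.1 and D.1, an episode of round $k+1$ has regret at most $2H\min\{1,E_k\}$. This includes $k=0$, because $E_0\ge1$. The round has at most $m_{k+1}+64S^2A\iota+M$ episodes. Since $S^2A\le\sqrt{SAN}$,
$$\mathbb E\,\mathrm{Regret}(T)=O\big(KH(\Gamma\lambda\sqrt{SAN}+M)\big). \tag{11}$$

Each step of (1) either doubles $s_i$ or multiplies $s_i+2H\theta$ by $1+\frac1{4H}$. Before $s_i$ reaches $\gamma+\log N$, the numbers of steps of these two kinds are at most
$$1+\log\Big(1+\frac{\log N}\gamma\Big)\qquad\text{and}\qquad1+5H\ln\Big(1+\frac{\log N}{\gamma+2H\theta}\Big).$$

In variant (a), $\theta$ is a positive constant and $\log(1+\lambda)\le H\log(1+\lambda/H)$, which proves (a). In variant (b), $\frac18\log b\le\theta\le\log b$. If $\Gamma\ge b$, then $s_i\ge\gamma\ge\theta$, so every step is of the second kind, which proves (b). In variant (c), $\theta=\log N$, so the second count is $O(1)$, which proves (c).

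In all cases $K=O(\lambda)$. Substituting this and $HN=MT$ into (11) gives the regret bound. ∎

## Appendix E: Proof of Theorem 5.1

**Lower bound.** Put $\ell=\log N/\log b$ and $\rho=\log N/(H\log b+\log C)$. Then
$$\Phi=H\log(1+\rho)\le2\ell\le2\lambda .$$
Consider an algorithm with $K$ rounds and expected regret at most $C\sqrt{SN}$ on every mixing MDP. The claim is immediate if $K>\lambda$ or $\ell<64c$. Otherwise, apply Theorem 4.1 with
$$L=\big\lfloor\min\{(H-1)/2,\ \ell/(64c)\}\big\rfloor\ge1 .$$

We have $1/(2-2^{1-q})\ge\frac12+2^{-q-1}$ and $N/S\ge\sqrt N$. The theorem therefore gives $C\ge b^{-cL}N^{2^{-q-2}}$, that is,
$$2^{q+2}\ \ge\ \frac{\log N}{cL\log b+\log C}\ \ge\ \max\{32,\ \rho/c\}.$$
Thus $q\ge3$ and $q-1=\Omega(\log(2+\rho))$. Consequently,
$$K>(q-1)L=\Omega\big(\min\{H,\ell\}\log(2+\rho)\big)=\Omega(\Phi).$$

**Upper bound.** Run variant (b) with $\Gamma=\sqrt C\ge Hb$. Since $J\ge M$, we have $M\le\sqrt N$. By Theorem 4.2, the expected regret is $O(\Gamma H\lambda^2\sqrt{SAN})$. Because $b\ge cA^2\lambda^4$, this is at most
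$$\Gamma Hb\sqrt{SN}\le C\sqrt{SN}.$$
The number of rounds is $O(1+\Phi)$. Finally, $b\le C\le N^{1/64}$ gives $\rho\ge64/(H+1)$, so $\Phi\ge1$. ∎
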